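\documentclass[a4paper,conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\Rd}{\mathcal{R}_{\mathrm d}}
\newcommand{\Rs}{\mathcal{R}_{\mathrm s}}
\newcommand{\Id}{\mathcal{I}_{\mathrm d}}
\newcommand{\Is}{\mathcal{I}_{\mathrm s}}

\begin{document}
\title{State Masking over the MIMO Gaussian Broadcast Channel: The Rate--Leakage Region with Common and Private Messages for Strong States}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A two-user multiple-input multiple-output (MIMO) Gaussian broadcast channel (BC) with additive Gaussian states is studied. The encoder knows the states noncausally and must limit what each receiver learns about them. Dikshtein, Somekh-Baruch and Shamai stated a rate--leakage region for private messages. We show that, for unequal noise covariances, their region can understate the leakage by an arbitrarily large amount. We then determine the exact region for strong states, with a common message as well as private messages, for both deterministic and stochastic encoders. For independent states, strong means that each state covariance dominates $7(K+2N_k)$, $k=1,2$, where $K$ is the input constraint and $N_k$ is the noise covariance of receiver $k$. For arbitrary state covariances and private messages, we find the exact trade-off between the sum rate and the two leakage rates and, for stochastic encoders, the whole region to within half a bit per antenna. The main converse rests on an entropy inequality for dependent summands, which we derive from reverse hypercontractivity.
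\end{abstract}

\section{Introduction}

We study a transmitter that sends messages to two receivers over a MIMO Gaussian BC. Each output contains an additive interference, or state, which the transmitter knows in advance and wishes to conceal. The state may represent, for instance, the signals that a base station sends to other sectors. The leakage to a receiver is the normalized mutual information between the state sequence and that receiver's output sequence.

Coding with noncausal state information goes back to Gel'fand and Pinsker \cite{GP}. Costa \cite{Costa} proved that known additive Gaussian interference costs no rate. His dirty paper coding also attains the private-message capacity region of the MIMO Gaussian BC, as Weingarten et al.\ \cite{WSS} showed by channel enhancement. Liu and Viswanath \cite{LV} recast the two-user converse as an extremal inequality, and Geng and Nair \cite{GN} added a common message for the channel without state.

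Steinberg and Shamai \cite{SS} showed that known interference does not reduce the private rates of the Gaussian BC. A common message is harder, since it meets two different interferences. For the scalar channel with equal noise variances, Khisti et al.\ \cite{KELW} proved that serving the receivers in turn becomes optimal as the power of independent interferences tends to infinity. Rini and Shamai \cite{RS} obtained constant-gap results at finite power.

State masking was introduced by Merhav and Shamai \cite{MS}, who solved the single-user problem. Koyluoglu et al.\ \cite{KSV} studied conveying the state to one receiver while masking it from another, and Pereg et al.\ \cite{PDB} treated quantum channels. The closest works to ours are those of Dikshtein and Shamai \cite{DS} and of Dikshtein, Somekh-Baruch and Shamai \cite{DSS}. They state the private-message rate--leakage region of the scalar and the MIMO Gaussian BC, respectively, and leave the common message for further study.

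The regions in \cite{DS,DSS} miss one effect. A receiver with little noise can exploit the structure of the other user's codebook, which then hides the state less well than Gaussian noise would. Proposition~\ref{prop:counter} turns this into a counterexample to \cite[Theorem 1]{DSS}. Our main result, Theorem~\ref{thm:main}, supplies the missing inequality and includes a common message. The resulting region is achievable for every state covariance, and it is exact under the strong-state condition \eqref{eq:strong}. The states may be correlated, and the noise covariances need not be ordered. Theorem~\ref{thm:all} concerns private messages and arbitrary state covariances. It gives the exact sum rate under leakage constraints and, for stochastic encoders, a gap of half a bit per antenna. We do not determine the full region in general when \eqref{eq:strong} fails.

The converse in \cite{DSS} bounds the rates with the state revealed to the receivers, and bounds the leakage separately. This cannot capture the effect above. We instead prove an extremal inequality (Theorem~\ref{thm:ext}) that bounds both together.

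\section{Notations and Problem Formulation}

Logarithms are natural, $[a]^+=\max\{a,0\}$, and $\bar k=3-k$ for $k\in\{1,2\}$. We write $g(\Sigma)=\frac12\log|2\pi e\Sigma|$ and use $\otimes$ for the Kronecker product. The channel is
\begin{equation}
Y_k=X+S_k+Z_k,\qquad k=1,2,
\end{equation}
with all vectors in $\mathbb R^t$. The state $S=(S_1,S_2)\sim\cN(0,K_S)$ and the noises $Z_k\sim\cN(0,N_k)$ are i.i.d.\ over time, with $K_S\succeq0$ and $N_k\succ0$. The noises are independent of everything available to the encoder.

The messages $M_0,M_1,M_2$ are uniform, and are independent of each other and of $S^n$. Receiver $k$ decodes $(M_0,M_k)$ from $Y_k^n$. A \emph{deterministic} encoder maps $(M_0,M_1,M_2,S^n)$ to $X^n$. A \emph{stochastic} encoder may also use private randomness. For a given $K\succeq0$, every transmitted sequence must satisfy
\begin{equation}\label{eq:power}
\frac1n\sum_{i=1}^nX_iX_i^T\preceq K .
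\end{equation}
Our converses use \eqref{eq:power} only in expectation.

\begin{definition}
A tuple $(R_0,R_1,R_2,E_1,E_2)$ is achievable if there is a sequence of codes, with $n\to\infty$, whose rates tend to $(R_0,R_1,R_2)$, whose average error probability tends to zero, and for which
\[
\limsup_n\tfrac1nI(S^n;Y_k^n)\le E_k,\qquad k=1,2 .
\]
The sets of achievable tuples for deterministic and stochastic encoders are $\Rd$ and $\Rs$, respectively.
\end{definition}

Both sets are closed, by a diagonal argument, and $\Rd\subseteq\Rs$.

\section{Preliminaries}

For $0\preceq Q_1\preceq Q$, consider the dirty paper rate pair
\begin{equation}\label{eq:dpc}
r_1=g(Q_1+N_1)-g(N_1),\qquad r_2=g(Q+N_2)-g(Q_1+N_2).
\end{equation}
Let $\cC(Q)$ be the set of nonnegative pairs dominated by a convex combination of such pairs and of those with the users' roles exchanged. This set is compact, convex and continuous in $Q$. It is the private-message capacity region without state under the constraint $Q$. For $w_2>w_1>0$, the maximum of $w_1r_1+w_2r_2$ over $\cC(Q)$ is attained at a pair of the form \eqref{eq:dpc} \cite{WSS,LV}.

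We use three known lemmas.

\begin{lemma}[Channel enhancement \cite{WSS,LV}]\label{lem:enh}
Let $Q\succ0$ and $\mu>1$. There are matrices $0\preceq Q_1\preceq Q$, $0\prec\tilde N_1\preceq N_1$ and $\tilde N_1\prec\tilde N_2\preceq N_2$ such that
\[
Q_1+\tilde N_2=\mu(Q_1+\tilde N_1)
\]
and the pair \eqref{eq:dpc} is unchanged when each $N_k$ is replaced by $\tilde N_k$.
\end{lemma}

The construction is recalled in Appendix~\ref{app:lemmas}.

\begin{lemma}[Strong functional representation \cite{LE}]\label{lem:sfrl}
Let $T,U$ be random vectors with $I(T;U)<\infty$. There is a random element $\Psi$, independent of $T$, such that $U$ can be represented as a function of $(\Psi,T)$ and
\[
H(U|\Psi)\le I(T;U)+\log\bigl(I(T;U)+1\bigr)+4 .
\]
\end{lemma}

For a positive random variable $\xi$, put $\|\xi\|_p=(\E\xi^p)^{1/p}$ for $p\ne0$ and $\|\xi\|_0=\exp\E\log\xi$. With $Z$ standard Gaussian in $\mathbb R^d$, put $P_s\varphi(u)=\E\varphi(u+\sqrt sZ)$.

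\begin{lemma}[Reverse hypercontractivity \cite{Borell}; see also \cite{MOS}]\label{lem:borell}
Let $\varphi$ be measurable and bounded between two positive constants. If $0<s<\tau$, $q<p<1$ and $(1-q)s=(1-p)\tau$, then for every $u\in\mathbb R^d$,
\[
\|\varphi(u+\sqrt\tau Z)\|_p\le\|(P_{\tau-s}\varphi)(u+\sqrt sZ)\|_q .
\]
\end{lemma}

This is Borell's inequality for the function $z\mapsto\varphi(u+\sqrt\tau z)$ and the correlation $\sqrt{s/\tau}$.

We shall compare the true law $P$ of some variables with a \emph{reference law} $\gamma$, and write
\[
D(U)=D(P_U\|\gamma_U),\qquad D(U|V)=D(P_{U|V}\|\gamma_{U|V}|P_V).
\]
Whenever a new variable is formed by a linear map or with fresh Gaussian noise, the same operation is performed under both laws. The chain rule and data processing therefore apply to $D$. Moreover, $D(U)+D(V)\le D(U,V)$ if $U$ and $V$ are independent under $\gamma$.

\section{The Rate--Leakage Region of the MIMO Gaussian Broadcast Channel}

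Call $(B,Q)$ \emph{admissible} if $B\in\mathbb R^{t\times2t}$, $Q\succeq0$ and $Q+BK_SB^T\preceq K$. Let $G_k=S_k+BS$ and $G=(G_1,G_2)$, with covariances $K_{G_k}$ and $K_G$. Define
\begin{equation}
b_k=\frac12\log\frac{|Q+K_{G_k}+N_k|}{|N_k|},\qquad c_k=\frac12\log\frac{|Q+N_k|}{|N_k|}.
\end{equation}
If $X-BS\sim\cN(0,Q)$ is independent of $S$, then $b_k=I(X,S;Y_k)$ and $c_k=I(X;Y_k|S)$.

Let $\cO$ be the set of $(R_1,R_2,E_1,E_2)$ such that, for some admissible $(B,Q)$,
\[
(R_1,R_2)\in\cC(Q),\qquad E_k\ge b_k-c_k,\quad k=1,2.
\]
The region of \cite[Theorem 1]{DSS}, stated for independent states, arises by taking $Q=K-BK_SB^T$ and the single encoding order \eqref{eq:dpc}. It is not achievable in general.

\begin{proposition}\label{prop:counter}
Let $t=1$, $K=N_2=1$, $K_S=I_2$ and $N_1=\delta<1$. Every tuple in $\Rs$ with $R_2=\frac12\log2$ has $E_1\ge\frac12\log\frac1{2\delta}$.
\end{proposition}

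\begin{proof}
All vectors have length $n$. By Fano's inequality and the power constraint,
\[
\tfrac n2\log2-o(n)\le I(M_2;Y_2|S_2)\le ng(2)-h(X+Z_2|M_2,S_2).
\]
Thus $h(X+Z_2|M_2,S_2)\le ng(1)+o(n)$. The conditional entropy power inequality (EPI) then gives $h(X+Z_1|M_2,S_2)\le ng(\delta)+o(n)$. Hence
\[
h(S_1|Y_1,S_2)=h(X+Z_1|Y_1,S_2)\le h(X+Z_1|S_2)\le H(M_2)+ng(\delta)+o(n).
\]
It follows that $I(S;Y_1)\ge I(S_1;Y_1|S_2)\ge\frac n2\log\frac1{2\delta}-o(n)$.
\end{proof}

With $B=0$ and $Q_1=0$, both \cite[Theorem 1]{DSS} and \cite[Theorem 2]{DS} assign to this rate the leakage $E_1=\frac12\log\frac{2+\delta}{1+\delta}<\frac12\log2$. This is impossible for $\delta\le\frac14$, and the error is unbounded as $\delta\to0$. The faulty step is (a) in \cite[eq.~(7)]{DS}. It treats the other user's codeword as memoryless noise, which is not valid for a fixed codebook.

We now define the corrected regions. Let $\Id$ be the set of nonnegative tuples $(R_0,R_1,R_2,E_1,E_2)$ such that, for some admissible $(B,Q)$ and some $(r_1,r_2)\in\cC(Q)$,
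\begin{equation}\label{eq:Id}
R_0+R_k\le r_k,\qquad E_k\ge b_k-\min\{c_k,\ r_k+R_{\bar k}\},\qquad k=1,2.
\end{equation}
Define $\Is$ in the same way, with \eqref{eq:Id} replaced by
\begin{equation}\label{eq:Is}
R_0+R_k\le r_k,\qquad E_k\ge b_k-\min\{c_k,\ r_1+r_2-R_0\},\qquad k=1,2.
\end{equation}

\begin{theorem}\label{thm:main}
For every $K_S$, we have $\Id\subseteq\Rd$ and $\Is\subseteq\Rs$. If
\begin{equation}\label{eq:strong}
K_S\succeq I_2\otimes7(K+2N_k),\qquad k=1,2,
\end{equation}
then $\Rd=\Id$ and $\Rs=\Is$.
\end{theorem}

The second entry of each minimum is the new constraint. In \eqref{eq:Is}, it says that the codewords can mask at most at the rate $r_1+r_2-R_0$ of the randomness that they carry.

Without leakage constraints, the theorem gives the capacity region $(R_0+R_1,R_0+R_2)\in\cC(K)$ under \eqref{eq:strong}. A condition of this order is necessary for the theorem. Take $t=1$, $K=P>0$, $N_1=N_2=1$ and $K_S=vI_2$. The regions above allow only $R_0\le\frac14\log(1+P)$, and \cite[Theorem 4]{KELW} achieves more whenever $v<2P+2$. Condition \eqref{eq:strong} reads $v\ge7P+14$, which is within a factor $7$ of this value.

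The next theorem describes what remains true of $\cO$ for all states.

\begin{theorem}\label{thm:all}
Let $K_S$ be arbitrary and $R_0=0$.
\begin{enumerate}
\item[(a)] Every achievable $(R_1,R_2,E_1,E_2)$ lies in $\cO$. If $N_1=N_2$, all of $\cO$ is achievable with stochastic encoders.
\item[(b)] For either type of encoder, the largest sum rate under feasible leakage constraints $(E_1,E_2)$ is the maximum of $r_1+r_2$ over $(r_1,r_2)\in\cC(Q)$ and admissible $(B,Q)$ with $b_k-c_k\le E_k$, $k=1,2$.
\item[(c)] Let $\eta=\frac t2\log2$. If $(R_1,R_2,E_1,E_2)\in\cO$, then
\[
(0,[R_1-\eta]^+,[R_2-\eta]^+,E_1+\eta,E_2+\eta)\in\Rs .
\]
\end{enumerate}
\end{theorem}

Theorem~\ref{thm:all} is proved in Appendix~\ref{app:all}.

\section{Proof of Theorem~\ref{thm:main}}

\subsection{Proof of the converse part}

We omit the superscript $n$ here and in Section~\ref{sec:ext}. Let $M$ be a finite-valued variable independent of $S$. Let $X$ be an input with any joint law with $(M,S)$ that satisfies \eqref{eq:power} in expectation. With $K_S^\dagger$ the pseudoinverse, set
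\[
B=\Bigl(\frac1n\sum_i\E X_iS_i^T\Bigr)K_S^\dagger,\qquad \tilde X_i=X_i-BS_i,\qquad Q=\frac1n\sum_i\E\tilde X_i\tilde X_i^T,
\]
where $i$ is the time index. Then $\sum_i\E\tilde X_iS_i^T=0$, the pair $(B,Q)$ is admissible, and $Y_k=\tilde X+G_k+Z_k$.

Under the reference law, let $\tilde X$ be i.i.d.\ $\cN(0,Q)$ and independent of $(M,S,Z_1,Z_2)$, which keeps its true law. The time-averaged second moments of $(\tilde X,S)$ agree under the two laws. We may therefore define
\begin{equation}\label{eq:dx}
\begin{aligned}
d_k&=D(Y_k|M)=ng(Q+K_{G_k}+N_k)-h(Y_k|M),\\
x_k&=I(X;Y_k|M,S)=h(Y_k|M,S)-ng(N_k).
\end{aligned}
\end{equation}
The following inequality is proved in Section~\ref{sec:ext}.

\begin{theorem}\label{thm:ext}
Under \eqref{eq:strong}, for all $w_2\ge w_1\ge0$,
\[
w_1\bigl(d_1+\max\{x_1,x_2\}\bigr)+w_2d_2\le n\max_{r\in\cC(Q)}(w_1r_1+w_2r_2).
\]
The same holds with the users exchanged.
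\end{theorem}

We also need three elementary bounds:
\begin{align}
I(M;Y_k)&\le d_k,\label{eq:e1}\\
I(S;Y_k)&\ge I(S;Y_k|M)-H(M|Y_k)=nb_k-d_k-x_k-H(M|Y_k),\label{eq:e2}\\
I(S;Y_k)&=n(b_k-c_k)+D(Y_k|S)-D(Y_k)\ge n(b_k-c_k).\label{eq:e3}
\end{align}
The first holds because $d_k=I(M;Y_k)+D(Y_k)$, and the second follows from the chain rule. The third uses $D(Y_k|S)=D(S,Y_k)\ge D(Y_k)$.

Consider a sequence of codes for an achievable tuple. The pairs $(B,Q)$ are bounded, so we pass to a subsequence along which they converge. The limit is admissible, and \eqref{eq:e3} gives $E_k\ge b_k-c_k$.

\emph{Deterministic encoders.} Take $M=(M_0,M_1,M_2)$, so that $x_1=x_2=0$. By Theorem~\ref{thm:ext}, the nonnegative pair $r=(d_1,d_2)/n$ satisfies every supporting inequality of $\cC(Q)$ with nonnegative weights. Hence $r\in\cC(Q)$. Fano's inequality and \eqref{eq:e1} give $R_0+R_k\le r_k+o(1)$. Since $H(M|Y_k)\le nR_{\bar k}+o(n)$, \eqref{eq:e2} gives $E_k\ge b_k-r_k-R_{\bar k}-o(1)$. A limit point of $r$ satisfies \eqref{eq:Id}.

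\emph{Stochastic encoders.} Put $\rho_k=R_0+R_k$ and
\[
\sigma=\max\{\rho_1+\rho_2,\ R_0+b_1-E_1,\ R_0+b_2-E_2\}.
\]
Take $M=(M_0,M_2)$. Note that $I(M_1;Y_1|M)\le I(M_1;Y_1|M,S)\le x_1$. Fano's inequality, \eqref{eq:e1} and \eqref{eq:e2} give, up to $o(n)$,
\begin{gather*}
nR_0\le d_1,\qquad n\rho_1\le d_1+x_1,\qquad n\rho_2\le d_2,\\
n(b_1-E_1)\le d_1+x_1+nR_2,\qquad n(b_2-E_2)\le d_2+x_2 .
\end{gather*}
Consequently $n\sigma\le d_1+d_2+\max\{x_1,x_2\}+o(n)$. In the limit, Theorem~\ref{thm:ext} yields
\begin{equation}\label{eq:sep}
w_1\sigma+(w_2-w_1)\rho_2\le\max_{r\in\cC(Q)}(w_1r_1+w_2r_2),\qquad w_2\ge w_1\ge0 .
\end{equation}
The choice $M=(M_0,M_1)$ gives the symmetric inequality, with the same $(B,Q)$.

Suppose that no $r\in\cC(Q)$ satisfies $(r_1,r_2,r_1+r_2)\ge(\rho_1,\rho_2,\sigma)$. By separation, there are $\alpha_1,\alpha_2,\beta\ge0$ such that, with $w_k=\alpha_k+\beta$,
\[
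\alpha_1\rho_1+\alpha_2\rho_2+\beta\sigma>\max_{r\in\cC(Q)}(w_1r_1+w_2r_2).
\]
By symmetry we may assume $\alpha_2\ge\alpha_1$. Since $\rho_1+\rho_2\le\sigma$, the left side is at most $w_1\sigma+(w_2-w_1)\rho_2$, contradicting \eqref{eq:sep}. So such an $r$ exists, and \eqref{eq:Is} holds.

\subsection{Proof of the direct part}

As in \cite{MS,DSS}, the encoder adds the linear term $BS$ to two dirty paper codewords. We place the common message in both codebooks. The leakage to receiver $k$ is then at most $b_k-c_k$ plus a term that measures how visible the codebooks are in $Y_k^n$ given $S^n$. Appendix~\ref{app:direct} bounds this term by $[c_k-r_k-R_{\bar k}]^+$ and proves $\Id\subseteq\Rd$.

For a tuple satisfying \eqref{eq:Is}, raise each private rate $R_k$ to $r_k-R_0$. The new tuple satisfies \eqref{eq:Id}. A stochastic encoder uses the corresponding deterministic code and draws the added parts of the private messages itself. Hence $\Is\subseteq\Rs$.

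\section{An Extremal Inequality}\label{sec:ext}

The difficulty in Theorem~\ref{thm:ext} is that the input depends on the state, so the EPI does not apply to their sum. We first bound the cost of replacing a dependent summand by independent noise. The lemma is an entropy form of Lemma~\ref{lem:borell}. For this kind of duality see \cite{LCCV}, and for other converses based on reverse hypercontractivity see \cite{LHV}.

\begin{lemma}\label{lem:replace}
Let $U,F\in\mathbb R^d$ have any joint law. Under $\gamma$, let them be independent, centered, nondegenerate Gaussian vectors. Let $Z\sim\gamma_F$ be fresh noise. Then
\begin{align}
D(U+F)&\le D(U+\sqrt\nu Z)+\frac{D(F|U)}{1-\nu},&&0<\nu<1,\label{eq:down}\\
D(U+\sqrt\nu Z)&\le D(U+F)+\frac{D(F|U)}{\nu-1},&&\nu>1.\label{eq:up}
\end{align}
\end{lemma}

The proof is in Appendix~\ref{app:lemmas}. In \eqref{eq:down}, the dependence is charged with a coefficient larger than one, whereas our converse needs the coefficient one. The next lemma obtains it when $F$ is exactly Gaussian and large enough.

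\begin{lemma}\label{lem:key}
Let $\Sigma,\Delta\succ0$. Let $A,F\in\mathbb R^d$ have any joint law in which $F\sim\cN(0,3\Sigma+8\Delta)$. Under $\gamma$, let $F$ have this same law and let $A\sim\cN(0,\Sigma)$ be independent of it. If $Z'\sim\cN(0,\Delta)$ is fresh noise, then
\[
D(A+F)\le I(A;F)+\tfrac12D(A+Z').
\]
\end{lemma}

\begin{proof}
Assume that the right side is finite, and put $\Sigma'=\Sigma+2\Delta$. Using fresh noise, split $F=F_a+F_b$ into independent parts $F_a\sim\cN(0,2\Delta)$ and $F_b\sim\cN(0,3\Sigma')$. Then $I(A;F_a,F_b)=I(A;F)$. Let
\[
\Omega=A+F_a,\qquad Y=\Omega+F_b=A+F .
\]
Since $D(F_a|A)=I(A;F_a)$, inequality \eqref{eq:down} with $\nu=\frac12$ gives
\begin{equation}\label{eq:k1}
D(\Omega)\le D(A+Z')+2I(A;F_a)<\infty .
\end{equation}

Under $\gamma$, the vector $J=\Omega-Y/4$ is independent of $Y$ and has covariance $\frac34\Sigma'$. We have
\[
Y+4J=4\Omega,\qquad Y-\tfrac43J=\tfrac43F_b ,
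\]
where $4J$ and $\frac43J$ have reference covariances $12\Sigma'$ and $\frac43\Sigma'$. Let $Z''\sim\cN(0,4\Sigma')$ be fresh noise. Apply \eqref{eq:down} to $(Y,4J)$ with $\nu=\frac13$, and then \eqref{eq:up} to $(Y,-\frac43J)$ with $\nu=3$. Since $D(J|Y)=D(\Omega|Y)$ and $D(F_b)=0$,
\begin{equation}\label{eq:k2}
D(\Omega)\le D(Y+Z'')+\tfrac32D(\Omega|Y)\le D(F_b)+2D(\Omega|Y)=2D(\Omega|Y).
\end{equation}

Finally,
\[
D(Y|\Omega)=I(F_b;\Omega)\le I(F_b;A,F_a)=I(A;F)-I(A;F_a).
\]
Expanding the finite quantity $D(Y,\Omega)$ in two ways gives
\[
D(Y)\le I(A;F)+D(\Omega)-I(A;F_a)-D(\Omega|Y).
\]
By the average of \eqref{eq:k1} and \eqref{eq:k2}, the last three terms total at most $\frac12D(A+Z')$.
\end{proof}

We now prove Theorem~\ref{thm:ext}. By scaling and continuity, we may take $w_1=1$ and $w_2=\mu>1$.

\subsection{Step I: Reductions and enhancement}

For $z=(z_1,z_2)$ and one channel use, $z^TS=z^TG-(z_1+z_2)^TBS$. The inequality $(a+b)^2\le\frac75a^2+\frac72b^2$, followed by $(a+b)^2\le2a^2+2b^2$, gives
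\[
K_S\preceq\tfrac75K_G+I_2\otimes7BK_SB^T .
\]
Together with \eqref{eq:strong} and $Q+BK_SB^T\preceq K$, this shows that $K_G\succeq I_2\otimes(5Q+10N_2)$.

We may assume $Q\succ0$. To see this, add $\sqrt\epsilon\,\hat Z$ to $X$, where $\hat Z$ is fresh i.i.d.\ $\cN(0,N_2)$ noise. This leaves $B$ unchanged and replaces $Q$ by $Q+\epsilon N_2$. Each conditional entropy of $Y_k$ in \eqref{eq:dx} increases by an amount between $0$ and $I(\hat Z;\sqrt\epsilon\,\hat Z+Z_k)$, which vanishes as $\epsilon\to0$. It is therefore enough to prove the inequality under the assumptions
\begin{equation}\label{eq:KG}
Q\succ0,\qquad K_G\succeq I_2\otimes(5Q+9.2N_2).
\end{equation}
The constraint $K$ is not used again.

Take $Q_1,\tilde N_1,\tilde N_2$ from Lemma~\ref{lem:enh}, and let $(r_1,r_2)$ be the pair \eqref{eq:dpc}. Put $\Sigma_k=Q+\tilde N_k$ and $\Delta=\tilde N_2-\tilde N_1\succ0$. Define
\[
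V_1=\tilde X+\tilde Z,\qquad V_2=V_1+Z',
\]
where $\tilde Z$ and $Z'$ are fresh i.i.d.\ Gaussian noises with covariances $\tilde N_1$ and $\Delta$.

Let $U$ be any variable such that $(U,\tilde X)$ is independent of these noises. With $\theta=1/\mu$, Lieb's form of the EPI \cite{Lieb}, applied for each value of $U$, states that
\[
h(V_2|U)\ge\theta h\bigl(V_1/\sqrt\theta\,\big|\,U\bigr)+(1-\theta)h\bigl(Z'/\sqrt{1-\theta}\bigr).
\]
Since $\Delta=(1-\theta)(Q_1+\tilde N_2)$ and $\frac t2\log\mu=g(Q_1+\tilde N_2)-g(Q_1+\tilde N_1)$, this is
\[
h(V_1|U)-\mu h(V_2|U)\le ng(Q_1+\tilde N_1)-\mu ng(Q_1+\tilde N_2).
\]
Enhancement preserves $(r_1,r_2)$, so
\begin{equation}\label{eq:stateless}
\bigl[h(V_1|U)-ng(\tilde N_1)\bigr]+\mu\bigl[ng(\Sigma_2)-h(V_2|U)\bigr]\le n(r_1+\mu r_2).
\end{equation}
Inequality \eqref{eq:stateless} uses no assumption on $K_S$.

\subsection{Step II: Revealing part of the state}

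We reveal an independent Gaussian component of the state, a device also used in \cite{KELW,RS}. We choose the hidden part so that Lemma~\ref{lem:key} applies. For one channel use, put $\Sigma_A=\Sigma_1+\Sigma_2/4$, and let
\[
F_2\sim\cN(0,4\Sigma_2)\quad\text{and}\quad F'\sim\cN(0,3\Sigma_A+8\Delta)
\]
be independent. Set $F_1=F'-F_2/4$. The covariance of $(F_1,F_2)$ is
\[
\Xi=\begin{pmatrix}9\Sigma_2-5\Sigma_1&-\Sigma_2\\-\Sigma_2&4\Sigma_2\end{pmatrix}
\preceq\begin{pmatrix}4&-1\\-1&4\end{pmatrix}\otimes Q+\begin{pmatrix}9&-1\\-1&4\end{pmatrix}\otimes\tilde N_2 .
\]
The two numerical matrices have largest eigenvalues $5$ and $(13+\sqrt{29})/2<9.2$. Hence $\Xi\preceq K_G$ by \eqref{eq:KG}.

Using fresh noise, we can thus split each sample of $G$ as $\Gamma+(F_1,F_2)$, where $\Gamma\sim\cN(0,K_G-\Xi)$ is independent of $(F_1,F_2)$. Return to sequences, and set
\[
W=(M,\Gamma),\qquad U=(W,F_2).
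\]
Since $M$ is independent of $S$, the variables $W,F',F_2$ are mutually independent. Also, $(\Gamma,F_1,F_2)$ is independent of $(M,X)$ given $S$.

Adding $\Gamma_k$ and fresh noise of covariance $N_k-\tilde N_k$ to $V_k+F_k$ reproduces the law of $Y_k$ given $M$, under both $P$ and $\gamma$. By data processing and $D(\Gamma|M)=0$,
\begin{equation}\label{eq:dk}
d_k\le D(V_k+F_k|W).
\end{equation}
Since $\tilde N_1\preceq N_k$ for both $k$, data processing also gives
\begin{equation}\label{eq:xk}
\max\{x_1,x_2\}\le h(V_1|M,S)-ng(\tilde N_1)\le h(V_1|U,F')-ng(\tilde N_1).
\end{equation}
The second step holds because $h(V_1|M,S)=h(V_1|M,S,\Gamma,F_2,F')$.

\subsection{Step III: Combining the two receivers}

Let $A=V_1-F_2/4$, so that $V_1+F_1=A+F'$. Under $\gamma$, the sequence $A$ is i.i.d.\ $\cN(0,\Sigma_A)$ and independent of $(F',W)$. Apply Lemma~\ref{lem:key} in dimension $nt$ for each value of $W$. With \eqref{eq:dk}, this gives
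\begin{equation}\label{eq:d1}
d_1\le I(A;F'|W)+\tfrac12D(A+Z'|W)\le I(V_1;F'|U)+\tfrac12D(A+Z'|W).
\end{equation}
Here we used $I(A;F'|W)\le I(V_1,F_2;F'|W)=I(V_1;F'|U)$.

Under $\gamma$, the variables $A+Z'=V_2-F_2/4$ and $V_2+F_2$ are independent, because their cross-covariance is $\Sigma_2-\frac14\cdot4\Sigma_2=0$. They are also jointly independent of $W$. Therefore, using \eqref{eq:dk} and $D(F_2|W)=0$,
\begin{equation}\label{eq:d2}
D(A+Z'|W)+d_2\le D(V_2,F_2|W)=D(V_2|U)=ng(\Sigma_2)-h(V_2|U).
\end{equation}
Add \eqref{eq:xk}, \eqref{eq:d1} and $\mu$ times \eqref{eq:d2}. All terms are finite and $\mu>\frac12$, so $d_1+\max\{x_1,x_2\}+\mu d_2$ is at most the left side of \eqref{eq:stateless}. This proves Theorem~\ref{thm:ext}. \qed

\section{Conclusions}

Under the strong-state condition \eqref{eq:strong}, we found the exact rate--leakage region of the two-user MIMO Gaussian BC with common and private messages, for deterministic and for stochastic encoders. It contains an inequality for each receiver that is absent from \cite{DSS}. For private messages and arbitrary states, the formula of \cite{DSS}, taken with both encoding orders, still gives the exact sum rate. With stochastic encoders it is within half a bit per antenna of the true region, and it is exact for equal noise covariances. The full region for weaker states is left open.

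\appendices

\section{Achievability for Deterministic Encoders}\label{app:direct}

Fix a tuple satisfying \eqref{eq:Id}. By continuity and the closedness of $\Rd$, we may assume $Q+BK_SB^T\preceq\lambda K$ for some $\lambda<1$. Increasing $r$ only relaxes \eqref{eq:Id}, so we may take $r$ to be a convex combination of finitely many dirty paper pairs.

\emph{Independent strategies.} We use the reduction of Li and El Gamal \cite[Sec.~V]{LE}. First let $r$ be the pair \eqref{eq:dpc}. Take $X=X_1+X_2+BS$, where $X_1\sim\cN(0,Q_1)$, $X_2\sim\cN(0,Q-Q_1)$ and $S$ are independent. Set
\begin{align*}
U_2&=X_2+L_2G_2,&L_2&=(Q-Q_1)(Q+N_2)^{-1},&T_2&=S,\\
U_1&=X_1+L_1(X_2+G_1),&L_1&=Q_1(Q_1+N_1)^{-1},&T_1&=(S,X_2).
\end{align*}
The range of $L_k$ lies in the support of $X_k$, so $I(U_k;T_k)<\infty$. The estimation error $U_k-L_kY_k$ is independent of $(Y_k,T_k)$. Hence
\[
I(U_k;Y_k)-I(U_k;T_k)=I(U_k;Y_k|T_k)=r_k .
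\]

Apply Lemma~\ref{lem:sfrl} to $m$ i.i.d.\ copies of $(T_2,U_2)$, and then to $m$ copies of $(T_1,U_1)$. We obtain $\Psi_1,\Psi_2$ such that $\Psi_1,\Psi_2,S^m$ are mutually independent, $X^m$ is a function of them, and $(X^m,S^m)$ has the i.i.d.\ Gaussian law above. Moreover,
\begin{equation}\label{eq:strat}
I(\Psi_k;Y_k^m)\ge mr_k-o(m),\quad I(\Psi_k;Y_k^m|S^m)\le mr_k+o(m),\quad I(\Psi_1,\Psi_2;Y_k^m|S^m)=mc_k .
\end{equation}
The first bound follows from $I(\Psi_k;Y_k^m)\ge I(U_k^m;Y_k^m)-H(U_k^m|\Psi_k)$. For the second, $\Psi_k$ is independent of $T_k^m$ and affects $Y_k^m$ only through $U_k^m$, so
\[
I(\Psi_k;Y_k^m|S^m)\le I(\Psi_k;Y_k^m|T_k^m)=I(U_k^m;Y_k^m|T_k^m)=mr_k .
\]
For a convex combination of pairs, divide the $m$ uses in the corresponding proportions and let $\Psi_k$ collect the strategies of all parts. Then \eqref{eq:strat} still holds. Since $I(\Psi_1;Y_1^m|S^m,\Psi_2)\ge I(\Psi_1;Y_1^m)$, it implies
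\begin{equation}\label{eq:cross}
I(\Psi_2;Y_1^m|S^m)\le m(c_1-r_1)+o(m).
\end{equation}

\emph{Random code.} Fix $\epsilon\in(0,1)$, then a large $m$, and let $n=m\ell$ with $\ell\to\infty$. Write $n'=(1-\epsilon)n$. Codebook $k$ has independent codewords $\Psi_k^\ell(m_0,m_k,j_k)$ with i.i.d.\ entries. The three indices take $e^{n'R_0+o(n)}$, $e^{n'R_k+o(n)}$ and $e^{n'(r_k-R_0-R_k)+o(n)}$ values. Any sizes with these exponents will do, with a single value for an exponent of zero. The padding indices $J_1,J_2$ are uniform and are regarded as part of the random code. The encoder applies the two selected strategies to each state block.

Averaged over the code, $(X^n,S^n)$ is i.i.d.\ Gaussian, and receiver $k$ sees the memoryless channel $\Psi_k\to Y_k^m$. By \eqref{eq:strat} and the random coding theorem, it recovers $(M_0,M_k,J_k)$ with vanishing error probability. If $r_k=0$, there is nothing to decode.

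\emph{Leakage.} Consider receiver 1; the other case is symmetric. Let $\Theta$ consist of both codebooks and $J_2$, and let $\mathsf C=(\Theta,J_1)$ be the whole code. Fano's inequality gives $H(J_1|Y_1^n,\Theta)=o(n)$, so
\begin{equation}\label{eq:leak}
I(S^n;Y_1^n|\mathsf C)\le I(S^n;Y_1^n|\Theta)+o(n)\le n(b_1-c_1)+I(\Theta;Y_1^n|S^n)+o(n).
\end{equation}

We bound the last information by the usual resolvability argument (see, e.g., \cite{HK}). Let $\imath_1,\imath_2,\imath_{12}$ be the information densities, given $S^n$, between $Y_1^n$ and the first, the second and both transmitted codewords. Given $(\Theta,S^n)$, the density of $Y_1^n$ is a uniform mixture over the indices $(m_0,m_1,j_1,m_2)$. Divide it by the density of $Y_1^n$ given $S^n$, and average over the codewords that were not sent. An index tuple contributes $1$, $e^{\imath_1}$, $e^{\imath_2}$ or $e^{\imath_{12}}$, according as it selects neither, only the first, only the second, or both of the transmitted codewords. Counting the tuples and using Jensen's inequality gives
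\[
I(\Theta;Y_1^n|S^n)\le\E\log\Bigl(1+e^{\imath_1-n'r_1}+e^{\imath_2-n'(R_0+R_2)}+e^{\imath_{12}-n'(r_1+R_2)}\Bigr)+o(n).
\]
The logarithm is at most $\log4$ plus the largest of the four exponents. Each information density is a sum of $\ell$ i.i.d.\ integrable terms. The $L^1$ law of large numbers, \eqref{eq:strat} and \eqref{eq:cross} therefore give, for large $m$,
\[
\limsup_{\ell\to\infty}\tfrac1nI(\Theta;Y_1^n|S^n)\le[c_1-r_1-R_2]^++O(\epsilon).
\]
By \eqref{eq:leak} and \eqref{eq:Id}, the average leakage rate is at most $E_1+O(\epsilon)$.

\emph{Input constraint.} Let $\mathcal F$ be the event that \eqref{eq:power} fails. The inputs lie in the range of $K$ and have covariance at most $\lambda K$, so $\Pr(\mathcal F)\to0$. On $\mathcal F$, send zero instead, and call the new outputs $\hat Y_k^n$. The error probability still vanishes. The event $\mathcal F$ is independent of the noise, and conditioning on its indicator changes a mutual information by at most $\log2$. On $\mathcal F$, the leakage is at most half the received signal energy, normalized by the noise. Hence
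\[
I(S^n;\hat Y_k^n|\mathsf C)\le I(S^n;Y_k^n|\mathsf C)+2\log2+\tfrac12\E\Bigl[1_{\mathcal F}\sum_iS_{k,i}^TN_k^{-1}S_{k,i}\Bigr].
\]
The last term is $o(n)$ by the Cauchy--Schwarz inequality.

\emph{Fixing the code.} Let $\delta_n\to0$ bound the average error probability. Discard the codes whose error probability exceeds $\sqrt{\delta_n}$; they have probability at most $\sqrt{\delta_n}$. Leakage rates are uniformly bounded under \eqref{eq:power}, so the mean leakage pair changes by $o(1)$. By Carath\'eodory's theorem, this pair is a convex combination of the pairs of three remaining codes. Use these codes on $\lceil1/\epsilon\rceil$ independent blocks, in proportions that approximate the weights. The result is a deterministic code with vanishing error probability and leakage rates at most $E_k+O(\epsilon)$. Letting $\epsilon\to0$ proves $\Id\subseteq\Rd$.

\section{Proofs of Lemmas~\ref{lem:enh} and~\ref{lem:replace}}\label{app:lemmas}

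\emph{Lemma~\ref{lem:enh}, following \cite{WSS,LV}.} Let $Q_1$ maximize $\log|Q_1+N_1|-\mu\log|Q_1+N_2|$ over $0\preceq Q_1\preceq Q$. This convex set has an interior point. Hence there are multipliers $\Lambda_1,\Lambda_2\succeq0$ with $\Lambda_1Q_1=0$, $\Lambda_2(Q-Q_1)=0$ and
\[
(Q_1+N_1)^{-1}+\Lambda_1=\mu\bigl[(Q_1+N_2)^{-1}+\Lambda_2\bigr].
\]
Define $\tilde N_k$ by $(Q_1+\tilde N_k)^{-1}=(Q_1+N_k)^{-1}+\Lambda_k$. This gives $\tilde N_k\preceq N_k$ and the stated proportionality, and hence $\tilde N_1\prec\tilde N_2$. From $\Lambda_1Q_1=0$ we get $\tilde N_1=(N_1^{-1}+\Lambda_1)^{-1}\succ0$. Finally, the matrices $(Q_1+N_1)^{-1}Q_1$ and $(Q_1+N_2)^{-1}(Q-Q_1)$ are unchanged by the replacement, and they determine $r_1$ and $r_2$. \qed

\emph{Lemma~\ref{lem:replace}.} After a linear change of coordinates, $\gamma_F$ is standard Gaussian. We may assume $D(F|U)<\infty$. Write $\delta(u)=D(P_{F|U=u}\|\gamma_F)$. By the Donsker--Varadhan formula, $D(V)=\sup\E\log\varphi(V)$, where $\varphi$ ranges over functions bounded between positive constants with $\E_\gamma\varphi(V)=1$. The same formula gives, for any $\psi$ bounded between positive constants and any $a>0$,
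\begin{equation}\label{eq:dv}
\log\|\psi(u+Z)\|_{-a}-\frac{\delta(u)}a\le\E[\log\psi(u+F)\,|\,U=u]\le\log\|\psi(u+Z)\|_a+\frac{\delta(u)}a .
\end{equation}

Let $\nu<1$ and $\E_\gamma\varphi(U+F)=1$. Use the right inequality in \eqref{eq:dv} with $a=1-\nu$, and then Lemma~\ref{lem:borell} with $(s,\tau,p,q)=(\nu,1,1-\nu,0)$. Averaging over $U$ gives
\[
\E\log\varphi(U+F)\le\E\log(P_{1-\nu}\varphi)(U+\sqrt\nu Z)+\frac{D(F|U)}{1-\nu}.
\]
Since $\E_\gamma(P_{1-\nu}\varphi)(U+\sqrt\nu Z)=1$, the first term on the right is at most $D(U+\sqrt\nu Z)$. The supremum over $\varphi$ gives \eqref{eq:down}.

Let $\nu>1$ and $\E_\gamma\varphi(U+\sqrt\nu Z)=1$. Use Lemma~\ref{lem:borell} with $(s,\tau,p,q)=(1,\nu,0,1-\nu)$, and then the left inequality in \eqref{eq:dv} with $\psi=P_{\nu-1}\varphi$ and $a=\nu-1$. This gives
\[
\E\log\varphi(U+\sqrt\nu Z)\le\E\log(P_{\nu-1}\varphi)(U+F)+\frac{D(F|U)}{\nu-1}.
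\]
Since $\E_\gamma(P_{\nu-1}\varphi)(U+F)=1$, inequality \eqref{eq:up} follows in the same way. \qed

\section{Proof of Theorem~\ref{thm:all}}\label{app:all}

(a) Define $(B,Q)$ and $\gamma$ as in the converse, and take $U=(M_2,S)$. By Fano's inequality, up to $o(n)$,
\[
nR_1\le I(X;Y_1|U),\qquad nR_2\le I(M_2;Y_2|S)\le D(Y_2|U).
\]
By data processing, the two right sides are at most the two brackets in \eqref{eq:stateless}. If $Q$ is singular, perturb the input as in Step~I and let the perturbation vanish. Thus $R_1+\mu R_2\le\max_{r\in\cC(Q)}(r_1+\mu r_2)+o(1)$ for all $\mu>1$, and likewise with the users exchanged. Along a convergent subsequence of $(B,Q)$, these bounds and \eqref{eq:e3} give membership in $\cO$.

If $N_1=N_2$, every dirty paper pair has $r_1+r_2=c_1=c_2$. Every point of $\cC(Q)$ is then dominated by a point of $\cC(Q)$ with this sum, so every point of $\cO$ satisfies \eqref{eq:Is} with $R_0=0$.

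(b) The upper bound follows from (a). Conversely, let $r$ maximize $r_1+r_2$ over $\cC(Q)$. Since $(c_1,0)$ and $(0,c_2)$ lie in $\cC(Q)$, we have $r_1+r_2\ge\max\{c_1,c_2\}$. Hence $(0,r_1,r_2,b_1-c_1,b_2-c_2)\in\Id$.

(c) By \eqref{eq:Is}, it suffices to find, for each $R\in\cC(Q)$, a point $r\in\cC(Q)$ with
\[
r_k\ge R_k-\eta\quad(k=1,2),\qquad r_1+r_2\ge\max\{c_1,c_2\}-\eta .
\]
The points $R$ with this property form a compact convex set that is closed under decreasing coordinates in the nonnegative quadrant. It is therefore enough to treat one maximizer of $w_1R_1+w_2R_2$ for each pair of distinct positive weights. By symmetry, let $w_2>w_1$, and take $R$ of the form \eqref{eq:dpc}. Comparison with $(0,c_2)$ shows that $R_1+R_2\ge c_2$.

Let $X_1,X_1'\sim\cN(0,Q_1)$ and $X_2\sim\cN(0,Q-Q_1)$ be independent of each other and of independent noises $Z_1,Z_2$. Put $Y=X_1+X_2+Z_2$ and $\Phi=\operatorname{Cov}(X_2|Y)$. Then $\Phi\preceq Q-Q_1$ and $\Phi\preceq Q_1+N_2$. Let $r$ be the pair \eqref{eq:dpc} with $Q_1+\Phi$ in place of $Q_1$. We have $r_1\ge R_1$ and $r_2\ge R_2-\eta$, so $r_1+r_2\ge c_2-\eta$. By data processing,
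\[
c_1-r_1=I(Y;X_2+X_1'+Z_1)\le I(Y;X_2)=R_2\le r_2+\eta ,
\]
which is the remaining inequality. \qed

\end{document}
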